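\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\pto}{\xrightarrow{p}}

\title{\large\bfseries Cross-Validated Kernel Specification Tests:\\
A Short Proof of the Selector Limits and of Bootstrap Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2025} tests conditional moment restrictions by a kernel ridge regression whose
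bandwidth and ridge level are cross-validated on a separate sample. The main result there is a
limit theory, uniform in the tuning parameters, which gives the law of the selector and the size
of the bootstrap test. We give a short proof of this theory under weaker conditions. All kernels
in the tuning family factor through one feature map. The statistic and, up to a negligible error,
the leave-one-out criterion are then continuous images of three sample averages that do not
involve the tuning. The central limit theorem, the law of large numbers and the continuous mapping
theorem complete the argument. No equicontinuity estimate in the tuning parameters, no
$U$-statistic expansion and no conditional central limit theorem is needed. One rate claimed for
fixed alternatives is false as originally stated; we give a counterexample and supply the missing
term.
\end{abstract}

\section{Introduction}\label{sec:intro}

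Let $S_i=(Y_i,X_i)$ be i.i.d.\ observations with $X_i\in\R^d$, and let $\varepsilon(S;\theta)$ be a
scalar residual indexed by $\theta\in\Theta\subset\R^{d_\theta}$. The leading case is
$\varepsilon(S;\theta)=Y-\mathcal M_\theta(X)$. A specification test decides whether
\[
H_0:\quad \E[\varepsilon(S;\theta_0)\mid X]=0\ \text{ a.s.\ for some }\theta_0\in\Theta .
\]
\citet{li2025} projects the estimated residuals off the model's score, fits them by kernel ridge
regression (KRR) with kernel $k_\gamma(x,y)=e^{-\gamma|x-y|^2}$ and ridge level $\lambda$, and rejects
when the fit is large.

\paragraph{The tuning problem.}
The pair $\eta=(\gamma,\lambda)$ is chosen by cross-validation (CV) over a rectangle $\Upsilon$. To
describe the minimizer, and the test evaluated at it, one needs limits of whole processes indexed
by $\eta$. These are Theorems 5 and 6 of \citet{li2025}. They lead to the laws of the selector
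(Theorems 7, 9 and 11) and to size control (Theorem 8), and together these results form that
paper's central contribution. The original proof, which is the only one we know, linearizes each
leave-one-out fit and splits the criterion into $U$-statistics of orders two and three. It obtains
equicontinuity from gradient moments and Morrey's inequality on shifted grids. Further arguments
handle the estimated residuals and, by conditional chaining, the bootstrap process.

\paragraph{Related work.}
The tests descend from \citet{bierens1982} and \citet{muandet2020}, and their score projection from
\citet{escanciano2014} and \citet{escanciano2024}. More recently, \citet{escanciano2026} has studied
cross-fitted kernel tests, and \citet{sang2026} regularized tests with $\lambda\to0$, leaving the
selection of $\lambda$ unanalyzed.

Each of our tools has a history. \citet{fernandez2024} analyze tests with a fixed kernel through
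Hilbert-space limits in place of $U$-statistics. Comparison with a dominating kernel goes back to
\citet{aronszajn1950}, and \citet{carcamo2024} use it to get two-sample limits that are uniform over
kernels; \citet{sriperumbudur2016} obtains such uniformity from entropy bounds. The leave-one-out
formula is that of \citet{craven1979}. The closeness of CV to a penalized training error of the type
of \citet{mallows1973} is a classical observation of \citet{stone1977}. For finite-dimensional
estimators it has been sharpened by \citet{daehlen2026}, and \citet{adusumilli2026} identify the local
limit of CV with Stein's unbiased risk estimate.\footnote{We describe \citet{carcamo2024} and
\citet{adusumilli2026} from memory. They are cited for credit, and no step below relies on them.}
Validating a resampling scheme through two independent replicates is a device of
\citet{hoeffding1952}; see also \citet{bucher2019}.

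\paragraph{Contribution 1: removing the tuning from the randomness.}
\citet{li2025} already moves all bandwidths to a common space by Fourier isometries, and writes parts
of the criterion as quadratic forms in a mean embedding. That embedding is then treated as a random
function of $\gamma$, whose oscillations must be controlled. We take the reference bandwidth
\emph{above} $\gamma_U$, the largest admissible value. Every embedding is then a bounded deterministic
operator applied to one random vector. Uniformity in $\eta$ becomes a matter of algebra, and the
estimation effect and the bootstrap need to be examined only for that vector.

\paragraph{Contribution 2: hypotheses and scope.}
Theorems~\ref{th:stat}--\ref{th:local} below recover Theorems 5--9 and 11, the consistency claim of
Theorem 10, and Propositions 1 and 2 of \citet{li2025}. They cover both statistics, heteroscedastic
errors, and estimators slower than $\sqrt n$. We use no result of that paper, and we drop several of
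its conditions (Remark~\ref{rem:hyp}). One statement has to be changed. The rate in its Theorem 6(b)
fails under its assumptions, and we prove the expansion with the term that is missing
(Remark~\ref{rem:rate}). No conclusion about the selector or the test is affected. As in the original
theorems, the criterion is leave-one-out. We do not revisit the $k$-fold remark or the energy analysis.

\paragraph{Notation.}
We write $\En$ for the sample average and $\|z\|_n^2=\En\|z\|^2$. A function of the data is identified
with its vector of sample values. Euclidean norms are written $|\cdot|$, and $L^2=L^2(\Prob_X)$. The
arrow $\wto$ denotes weak convergence. For processes it is meant in $C(\Upsilon)$ with the supremum
norm, which implies weak convergence in $\ell^\infty(\Upsilon)$.

\medskip
\textbf{Section~\ref{sec:stat}} (representation) contains the algebra.
\textbf{Section~\ref{sec:est}} (estimation effects) reduces the projected residuals to i.i.d.\ sums.
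\textbf{Section~\ref{sec:sel}} (selection) states the limit theorems, and
\textbf{Section~\ref{sec:concl}} concludes. Appendix~\ref{app:proofs} has the proofs.

\section{Test Statistics and Their Operator Representation}\label{sec:stat}

Nothing in this section is random. Fix
$\Upsilon=[\gamma_L,\gamma_U]\times[\lambda_L,\lambda_U]\subset(0,\infty)^2$.

\subsection{One Feature Space for All Tunings}

\begin{lemma}[Factorization]\label{lem:factor}
There are a separable Hilbert space $\F$, a continuous map $\psi:\R^d\to\F$ with $\|\psi(x)\|=1$, and
bounded, injective, self-adjoint operators $T_\eta$ on $\F$, continuous in $\eta\in\Upsilon$ for the
operator norm, such that
\begin{equation}\label{eq:factor}
k_\gamma(x,y)=\lambda\,\langle T_\eta\psi(x),T_\eta\psi(y)\rangle .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

Let $x\in\F$, let $\Sigma$ be a positive Hilbert--Schmidt operator on $\F$, and let $\Omega$ be trace
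class. The last two carry the Hilbert--Schmidt norm and the trace norm $\|\cdot\|_1$, respectively. Put
\[
B^{(1)}_\eta=\lambda^{-1}T_\eta(I+T_\eta\Sigma T_\eta)^{-2}T_\eta,\qquad
B^{(2)}_\eta=T_\eta(I+T_\eta\Sigma T_\eta)^{-1}T_\eta,\qquad
N_\eta=B^{(2)}_\eta\Sigma B^{(2)}_\eta-2B^{(2)}_\eta,
\]
and, for $q=1,2$, define the functions of $\eta$
\[
\mathcal S^{(q)}(x,\Sigma)(\eta)=\langle x,B^{(q)}_\eta x\rangle,\qquad
\mathcal U(x,\Sigma,\Omega)(\eta)=\langle x,N_\eta x\rangle+2\tr(B^{(2)}_\eta\Omega).
\]

\begin{lemma}[Properties of the maps]\label{lem:maps}
\textup{(i)} The maps $\mathcal S^{(q)}$ and $\mathcal U$ take values in $C(\Upsilon)$ and are Lipschitz on
bounded sets. \textup{(ii)} Let $\Phi$ be a Hilbert--Schmidt operator from $\F$ to a Hilbert space. If
$\Sigma=\Phi^*\Phi$ and $L=\lambda\Phi T_\eta^2\Phi^*$, then
\[
\Phi B^{(1)}_\eta\Phi^*=L(L+\lambda)^{-2},\qquad \Phi B^{(2)}_\eta\Phi^*=L(L+\lambda)^{-1}.
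\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

\subsection{The Statistics and the Criterion}

Take points $X_1,\dots,X_n$ with Gram matrix $\boldsymbol K=(k_\gamma(X_i,X_j))$, and any residual vector
$e\in\R^n$. The two statistics of \citet{li2025} are
\[
S^{(1)}_n(\eta)=n\,e^\top\boldsymbol K(\boldsymbol K+n\lambda)^{-2}e,\qquad
S^{(2)}_n(\eta)=e^\top\boldsymbol K(\boldsymbol K+n\lambda)^{-1}e .
\]
Let $\hat w^{(-i)}$ minimize $\sum_{j\ne i}(e_j-w(X_j))^2+(n-1)\lambda\|w\|^2$ over the reproducing kernel
Hilbert space of $k_\gamma$. The leave-one-out criterion is
\[
\CV_n(\eta)=\frac1n\sum_{i=1}^n\bigl(e_i-\hat w^{(-i)}(X_i)\bigr)^2 .
\]
All three processes are governed by the following averages, none of which involves $\eta$:
\[
\xi_n=\sqrt n\,\En[e\psi],\qquad \Sigma_n=\En[\psi\otimes\psi],\qquad \Omega_n=\En[e^2\,\psi\otimes\psi].
\]

\begin{lemma}[Representation]\label{lem:rep}
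We have $S^{(q)}_n=\mathcal S^{(q)}(\xi_n,\Sigma_n)$. With $\kappa=n/(n-1)$, and constants $n_0,C_0$
depending only on $\Upsilon$ and $d$, for all $n\ge n_0$,
\begin{equation}\label{eq:rep}
\sup_\Upsilon\Bigl|n\bigl(\CV_n-\|e\|_n^2\bigr)-\mathcal U(\sqrt\kappa\,\xi_n,\kappa\Sigma_n,\kappa\Omega_n)\Bigr|
\le C_0\Bigl(\frac{\|e\|_n\|\xi_n\|}{\sqrt n}+\frac{\|e\|_n^2}{n}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

\section{Estimation Effects}\label{sec:est}

By Lemma~\ref{lem:rep}, the tuning parameters play no part in this section.

\subsection{The Projected Residuals}

Let $\theta_0$ be the limit of the estimator $\hat\theta$; under a fixed alternative it is the
pseudo-true value. Write
\[
\varepsilon(S;\theta_0)=f(X)+v,\qquad \nabla_\theta\varepsilon(S;\theta_0)=g(X)+u,\qquad
\E[v\mid X]=0,\quad \E[u\mid X]=0,
\]
and set $\sigma^2(X)=\E[v^2\mid X]$, $\Gamma=\E[gg^\top]$ and $t=\hat\theta-\theta_0$.

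\begin{assumption}\label{ass:noise}
$f\in L^2$, $0<\sigma^2(X)\le\sigma_{\max}^2$ a.s., and the support of $\Prob_X$ has more than
$d_\theta$ points.
\end{assumption}

\begin{assumption}\label{ass:model}
On a ball around $\theta_0$, $\varepsilon(S;\cdot)$ is twice continuously differentiable, its Hessian is
bounded in norm by some $M(S)$ with $\E M^2<\infty$, and
$g_\theta(x)=\E[\nabla_\theta\varepsilon(S;\theta)\mid X=x]$ is uniformly bounded. Moreover
$\E|u|^4<\infty$, $\Gamma$ is nonsingular, and $t=o_p(n^{-1/4})$.
\end{assumption}

\begin{assumption}\label{ass:score}
The estimated scores $\hat g_1,\dots,\hat g_n$ are of one of two kinds.
\textup{(i)} Direct: $\nabla_\theta\varepsilon(S;\theta)=g_\theta(X)$ and $\hat g_i=g_{\hat\theta}(X_i)$.
\textup{(ii)} Sieve: $\hat g=Q\,\nabla_\theta\varepsilon(S;\hat\theta)$, where $Q$ is an orthogonal projector
of $\R^n$ determined by $X_1,\dots,X_n$, of rank $o(\sqrt n)$, and $\max_i|\hat g_i-g(X_i)|=O_p(n^{-1/4})$.
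\end{assumption}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
These conditions follow from Assumptions 1--7 of \citet{li2025} and two unnumbered standing conditions
of that paper. One is that the eigenbasis is infinite. The other is the bound $o(\sqrt n)$ on the sieve
dimension, discussed after its Assumption 6 and imposed in the proof of its Lemma 3. We do not need its
conditional moments of order above four, its moment condition on $X$, or continuity of the eigenpairs
in $\gamma$. Nor do we adopt its convention (Remark 2 there) of treating the estimated projection as
deterministic given the covariates.
\end{remark}

\paragraph{The projections and the regimes.}
For a square-integrable function $b$ of $X$, possibly Hilbert-valued, let
$\Pi b=b-\E[bg^\top]\Gamma^{-1}g$. We distinguish two regimes, and in each $h$ is the projected signal.
\begin{itemize}
\item \emph{Local alternative.} Here $f=0$ and the residual function is
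$\varepsilon(S_i;\theta)+\delta_nR(X_i)$, with $R\in L^2$ and $\sqrt n\,\delta_n\to a\in[0,\infty)$. We put
$h=\Pi R$. The null hypothesis is the case $R=0$.
\item \emph{Fixed alternative.} Here $\delta_n=0$ and $h=\Pi f\ne0$.
\end{itemize}
Let $\varepsilon=v+f+\delta_nR$ and $\hat\varepsilon$ be the residual vectors at $\theta_0$ and $\hat\theta$.
Let $\hat\Pi$ be the orthogonal projector of $\R^n$ whose kernel is spanned by the $d_\theta$ components of
$\hat g$. From now on
\[
e=\hat\Pi\hat\varepsilon .
\]

\begin{lemma}[Projected residuals]\label{lem:resid}
Let Assumptions~\ref{ass:noise}--\ref{ass:score} hold.

\textup{(i)} Under a local alternative, $\|e-v\|_n\pto0$. For every function $b$ of $X$ with values in a
separable Hilbert space and $\E\|b\|^4<\infty$,
\[
\sqrt n\,\En[eb]=\sqrt n\,\En[v\,\Pi b]+a\,\E[hb]+o_p(1).
\]
Both claims also hold with the infeasible vector $\hat\Pi\varepsilon$ in place of $e$.

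\textup{(ii)} Under a fixed alternative, the vector $r=e-v-h$ satisfies
\[
\|r\|_n=O_p(1)\bigl(n^{-1/2}+\|\hat g-g\|_n+\|u\|_n|t|\bigr)=O_p(n^{-1/4}).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

\subsection{The Multiplier Bootstrap}

Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ with mean zero and variance one, independent of the data. Let
$\xi_n^*$ and $S_n^{(q)*}$ be computed from $e^*=\hat\Pi(\zeta\hat\varepsilon)$ in place of $e$, the product
being entrywise. For $\alpha\in(0,1)$, the critical value $c^{(q)}_{n,\alpha}(\eta)$ is the
$(1-\alpha)$-quantile of $S_n^{(q)*}(\eta)$ given the data. We write $\E^*$ for expectation given the data.

\begin{lemma}[Bootstrap embedding]\label{lem:boot}
Let Assumptions~\ref{ass:noise}--\ref{ass:score} hold. Under $H_0$,
$\xi_n^*=\sqrt n\,\En[\zeta v\,\Pi\psi]+o_p(1)$. Under a fixed alternative, $\E^*\|\xi_n^*\|^2=O_p(1)$.
\end{lemma}
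\begin{proof}See Appendix~\ref{app:est}.\end{proof}

\section{Selection of the Tuning Parameters}\label{sec:sel}

Assumptions~\ref{ass:noise}--\ref{ass:score} are in force throughout this section, and $q\in\{1,2\}$.

\subsection{The Protocol}

The data consist of a selection sample of size $m$ and an independent testing sample of size $n$, where
$m,n\to\infty$ at any relative rate. The vector $e$ is formed separately on each. The selector $\hat\eta_m$
is any measurable minimizer of $\CV_m$ over $\Upsilon$, and the test rejects when
$S^{(q)}_n(\hat\eta_m)>c^{(q)}_{n,\alpha}(\hat\eta_m)$.

\subsection{The Process Limits}

The two theorems of this subsection concern a single sample, whose size we call $n$.

\paragraph{The limit objects.}
Let $L_\gamma$ be the integral operator of $k_\gamma$ on $L^2$. It is injective and trace class
(Appendix~\ref{app:limits}), so $L^2$ has an orthonormal eigenbasis $\phi_j=\phi_j(\cdot;\gamma)$ with
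summable eigenvalues $\mu_j>0$. Let $W$ be the centered Gaussian process on $L^2$ with
$\E[W(b)W(b')]=\E[\sigma^2\,\Pi b\,\Pi b']$. Put $P_\eta=L_\gamma(L_\gamma+\lambda)^{-1}$ and
\[
w_j^{(1)}=\frac{\mu_j}{(\mu_j+\lambda)^2},\quad w_j^{(2)}=w_j=\frac{\mu_j}{\mu_j+\lambda},\quad
Z_j=W(\phi_j),\quad \tau_j=\E[\sigma^2\phi_j^2],\quad h_j=\E[h\phi_j].
\]
In the notation of \citet{li2025}, define the following functions of $\eta$:
\begin{align*}
\mathcal C^\perp&=\textstyle\sum_jw_j(Z_j^2-\E Z_j^2),&
V&=\textstyle\sum_jw_j^2\tau_j,&
A_h&=\|(I-P_\eta)^2h\|_{L^2}^{0}\,\|(I-P_\eta)h\|_{L^2}^2,\\
\mathcal D^\perp&=\textstyle\sum_jw_j^2(Z_j^2-\E Z_j^2),&
\Delta&=\textstyle\sum_j(w_j^2-2w_j)(\E Z_j^2-\tau_j),&
G&=W\bigl((I-P_\eta)^2h\bigr).
\end{align*}
Thus $A_h=\sum_j(1-w_j)^2h_j^2$. The limit processes below are taken in their continuous versions, which
the proof constructs.

\begin{theorem}[The statistic process]\label{th:stat}
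Under a local alternative, and in particular under $H_0$,
\[
S^{(q)}_n\wto S^{(q)}_\infty(\,\cdot\,;ah):=\sum_jw_j^{(q)}(Z_j+ah_j)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

\begin{theorem}[The criterion process]\label{th:cv}
\textbf{\textup{(a)}} Under $H_0$,
\[
n\bigl(\CV_n-\|e\|_n^2\bigr)\wto\mathbb H:=-2\mathcal C^\perp+V+\mathcal D^\perp+\Delta
=\sum_j(w_j^2-2w_j)Z_j^2+2\sum_jw_j\tau_j .
\]
The same holds when the criterion and the centering are computed from $\hat\Pi\varepsilon$.

\textbf{\textup{(b)}} Under a fixed alternative, $\sup_\Upsilon|\CV_n-\E v^2-A_h|\pto0$. If
$\E[v^4+h^4]<\infty$, then
\[
\sup_\Upsilon\bigl|\CV_n-\E v^2-A_h-D_n\bigr|=O_p(n^{-1/2}),\qquad
D_n(\eta):=2\,\En\bigl[r\,\{v+(I-P_\eta)^2h\}\bigr],
\]
where $r$ is as in Lemma~\ref{lem:resid}\textup{(ii)} and $\sup_\Upsilon|D_n|=O_p(1)\|r\|_n$.

\textbf{\textup{(c)}} Under a local alternative, put $\mathbb H_h^a=\mathbb H+a^2A_h+2aG$. Then
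\[
n\bigl(\CV_n-\|e\|_n^2\bigr)\wto\mathbb H^a_h-2aW(h)-a^2\E h^2 .
\]
If $\E h^4<\infty$, then also $n\bigl(\CV_n-\|e-\delta_nh\|_n^2\bigr)\wto\mathbb H_h^a$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limits}.\end{proof}

\begin{remark}[Agreement with the original limits]
For centered jointly Gaussian variables, $\operatorname{Cov}(Z^2,Z'^2)=2(\E ZZ')^2$. Hence
$\mathcal C^\perp$ and $\mathcal D^\perp$ are the second-order chaoses whose covariances are twice the
Hilbert--Schmidt inner products of the operators $\sigma\Pi P_\eta\Pi\sigma$ and
$\sigma\Pi P_\eta^2\Pi\sigma$, as in \citet{li2025}. Expanding $(\Pi\phi_j)^2$ gives
$\E Z_j^2-\tau_j=\E[c^*(X_1,X_2)\phi_j(X_1)\phi_j(X_2)]$, where
\[
c^*(x,y)=g(x)^\top\Gamma^{-1}\E[\sigma^2gg^\top]\Gamma^{-1}g(y)-\{\sigma^2(x)+\sigma^2(y)\}\,g(x)^\top\Gamma^{-1}g(y).
\]
So $\Delta$ is the integral of $c^*$ against the kernel of $P_\eta^2-2P_\eta$, which is its original
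definition. The term $\Omega_G$, left unspecified in the original covariance of $G$, is zero.
\end{remark}

\begin{remark}[The rate under fixed alternatives]\label{rem:rate}
Theorem 6(b) of \citet{li2025} is part (b) without $D_n$. It therefore holds exactly when
$\sup_\Upsilon|D_n|=O_p(n^{-1/2})$. Its proof takes the projection error to be of order $n^{-1/2}$, and when
$\|r\|_n=O_p(n^{-1/2})$ our result gives the same rate. By Lemma~\ref{lem:resid}(ii) this is so, for
instance, for direct scores and a $\sqrt n$-consistent estimator.

In general $D_n$ cannot be dropped. Let $X$ be uniform on $[-1,1]$, let $Y=1+X+v$ with $v\sim N(0,1)$
independent of $X$, and take $\varepsilon(S;\theta)=Y-\theta-\theta^2X/2$, $\Theta=[-1,1]$ and
$\hat\theta=n^{-1/3}$. The original assumptions allow this, with $\theta_0=0$ and $h(X)=X$. Yet
\begin{equation}\label{eq:counter}
n^{1/3}\bigl(\CV_n(\eta)-\E v^2-A_h(\eta)\bigr)\pto-2A_h(\eta)<0\qquad\text{for every }\eta\in\Upsilon,
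\end{equation}
as we verify at the end of Appendix~\ref{app:limits}.
\end{remark}

\subsection{The Null Law of the Selector and Size Control}

\begin{theorem}[Null law of the selector]\label{th:null}
Under $H_0$, suppose that $\mathbb H$ has almost surely a unique minimizer $\eta^*$. Then
$(\hat\eta_m,S^{(q)}_n)\wto(\eta^*,S^{(q)}_\infty(\,\cdot\,;0))$ with independent components, and
$S^{(q)}_n(\hat\eta_m)\wto S^{(q)}_\infty(\eta^*;0)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:selector}.\end{proof}

\begin{theorem}[Size]\label{th:size}
Under $H_0$,
\[
\sup_{\eta\in\Upsilon}\bigl|\Prob\bigl(S^{(q)}_n(\eta)>c^{(q)}_{n,\alpha}(\eta)\bigr)-\alpha\bigr|\to0 .
\]
Hence the rejection probability tends to $\alpha$ for every $\Upsilon$-valued selector that is independent
of the testing sample, whether or not the selector converges.
\end{theorem}
\begin{proof}See Appendix~\ref{app:selector}.\end{proof}

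\subsection{Fixed Alternatives}

\begin{theorem}[Selector and consistency]\label{th:fixed}
Under a fixed alternative, $\partial_\lambda A_h>0$ on $\Upsilon$, and the distance from $\hat\eta_m$ to
$\arg\min_\Upsilon A_h$ tends to zero in probability. In particular, if $A_h(\cdot,\lambda_L)$ has a unique
minimizer $\gamma^*$, then $\hat\eta_m\pto(\gamma^*,\lambda_L)$. With or without uniqueness,
$S^{(q)}_n(\hat\eta_m)\pto\infty$ and the test rejects with probability tending to one.
\end{theorem}
\begin{proof}See Appendix~\ref{app:selector}.\end{proof}

\subsection{Local Alternatives}

\begin{theorem}[Local law of the selector]\label{th:local}
Let the selection sample follow a local alternative with $\sqrt m\,\delta_m\to a$, and suppose that
$\mathbb H_h^a$ has almost surely a unique minimizer $\eta_h^*$. Then $\hat\eta_m\wto\eta_h^*$. If both
samples carry the shift $R/\sqrt{m+n}$ and $m/(m+n)\to c\in[0,1]$, then $a=\sqrt c$ and
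\[
(\hat\eta_m,S^{(q)}_n)\wto\bigl(\eta^*_h,S^{(q)}_\infty(\,\cdot\,;\sqrt{1-c}\,h)\bigr),\qquad
S^{(q)}_n(\hat\eta_m)\wto S^{(q)}_\infty(\eta_h^*;\sqrt{1-c}\,h),
\]
where the limiting selector and the limiting process are independent.
\end{theorem}
\begin{proof}See Appendix~\ref{app:selector}.\end{proof}

\section{Conclusion}\label{sec:concl}

On a compact tuning set, the statistic and the leave-one-out criterion depend on the data, to the order
that matters, through $(\xi_n,\Sigma_n,\Omega_n)$ alone. Their process limits are therefore images of a
single Gaussian vector. Uniformity in $\eta$ comes from the factorization \eqref{eq:factor} and from
nothing else. This is why no moment condition has to be matched to the dimension of the tuning set.

\appendix
\section{Proofs}\label{app:proofs}

Besides the continuous mapping, Slutsky and portmanteau theorems, we use two textbook facts.
\begin{itemize}
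\item[(F1)] Averages of i.i.d.\ integrable elements of a separable Banach space converge almost surely to
their mean. Centered i.i.d.\ square-integrable elements of a separable Hilbert space satisfy the central
limit theorem \citep[Chapters 7 and 10]{ledoux1991}.
\item[(F2)] Let $f_\theta$ be centered square-integrable functions indexed by a Euclidean ball, with
$|f_\theta-f_{\theta'}|\le F\,|\theta-\theta'|$ and $\E F^2<\infty$. If $\hat\theta\pto\theta_0$, then
$\En[f_{\hat\theta}-f_{\theta_0}]=o_p(n^{-1/2})$ \citep[Example 19.7 and Lemma 19.24]{vaart1998}.
\end{itemize}
The second fact is used once, in Lemma~\ref{lem:score}, and does not involve the kernel or the tuning.

\subsection{Proofs for Section~\ref{sec:stat}: The Representation}\label{app:stat}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Let $p_\gamma$ be the $N(0,2\gamma I_d)$ density, let $\F=L^2(p_{2\gamma_U}(\omega)\,d\omega)$, and put
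$\psi(x)(\omega)=\cos\omega^\top x+\sin\omega^\top x$. Then
$\psi(x)\psi(y)=\cos\omega^\top(x-y)+\sin\omega^\top(x+y)$, so
$\int\psi(x)\psi(y)\,p_\gamma=k_\gamma(x,y)$ for every $\gamma>0$. Taking $\gamma=2\gamma_U$ shows that $\psi$
is continuous and has unit norm. Identity \eqref{eq:factor} holds with $T_\eta$ the multiplication by
\[
\Bigl(\frac{p_\gamma(\omega)}{\lambda\,p_{2\gamma_U}(\omega)}\Bigr)^{1/2}
=\lambda^{-1/2}\Bigl(\frac{2\gamma_U}{\gamma}\Bigr)^{d/4}e^{-\beta|\omega|^2},\qquad
\beta=\frac1{8\gamma}-\frac1{16\gamma_U}\ \ge\ \beta_0:=\frac1{16\gamma_U}.
\]
This function is positive and bounded. It is continuous in $\eta$ for the supremum norm, because
$|e^{-\beta s}-e^{-\beta's}|\le|\beta-\beta'|/\beta_0$ for $s\ge0$ and $\beta,\beta'\ge\beta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maps}]
(i) For positive operators $A,A'$ we have $\|(I+A)^{-1}\|\le1$ and
\[
\|(I+A)^{-1}-(I+A')^{-1}\|=\|(I+A)^{-1}(A'-A)(I+A')^{-1}\|\le\|A-A'\|.
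\]
Thus $B_\eta^{(q)}$ and $N_\eta$ are norm-continuous in $\eta$. On bounded sets of $\Sigma$ they are bounded
and Lipschitz in $\Sigma$, uniformly in $\eta$. Since $|\tr(B\Omega)|\le\|B\|\|\Omega\|_1$, the claim follows.

(ii) With $J=\Phi T_\eta$ we have $L=\lambda JJ^*$ and $T_\eta\Sigma T_\eta=J^*J$. Now apply
$J(I+J^*J)^{-1}=(I+JJ^*)^{-1}J$, twice for $q=1$ and once for $q=2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Define $\Phi:\F\to\R^n$ by $(\Phi x)_i=n^{-1/2}\langle\psi(X_i),x\rangle$. Then $\Phi^*e=\xi_n$,
$\Phi^*\Phi=\Sigma_n$ and $\lambda\Phi T_\eta^2\Phi^*=\boldsymbol K/n$. Lemma~\ref{lem:maps}(ii) gives the first
claim.

Let $\boldsymbol H=\boldsymbol K(\boldsymbol K+(n-1)\lambda)^{-1}$ be the hat matrix of the full-sample fit with
penalty $(n-1)\lambda\|w\|^2$, and let $\tilde e=e-\boldsymbol He$. Lemma~\ref{lem:maps}(ii), applied to
$\sqrt\kappa\,\Phi$, gives $\boldsymbol H=\kappa\Phi B\Phi^*$, where $B$ is $B_\eta^{(2)}$ at
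$\Sigma=\kappa\Sigma_n$. Hence
\begin{equation}\label{eq:cp}
|\tilde e|^2-|e|^2+2\sum_iH_{ii}e_i^2=\mathcal U(\sqrt\kappa\,\xi_n,\kappa\Sigma_n,\kappa\Omega_n)(\eta).
\end{equation}
With $\Lambda=\sup_\Upsilon\|T_\eta\|^2$ we have $\|B\|\le\Lambda$. Also $\|\Phi\|\le1$ and
$0\le\boldsymbol H\le I$, so
\begin{equation}\label{eq:lev}
0\le H_{ii}\le\Lambda/(n-1),\qquad |\boldsymbol He|\le2\Lambda\|\xi_n\|,\qquad |\tilde e|\le|e|.
\end{equation}
Put $y_i=\hat w^{(-i)}(X_i)$. If $e_i$ is replaced by $y_i$, then $\hat w^{(-i)}$ solves the full-sample
problem, since it makes the additional square vanish. Therefore $y_i=(\boldsymbol He)_i+H_{ii}(y_i-e_i)$,
that is,
\[
n\,\CV_n(\eta)=\sum_i\tilde e_i^2\,(1-H_{ii})^{-2}.
\]
For $n\ge2\Lambda+1$ we have $H_{ii}\le1/2$, and so $0\le(1-H_{ii})^{-2}-1-2H_{ii}\le12H_{ii}^2$. By
\eqref{eq:cp} and \eqref{eq:lev}, the difference in \eqref{eq:rep} is at most
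\[
2\sum_iH_{ii}|\tilde e_i^2-e_i^2|+12\sum_iH_{ii}^2\tilde e_i^2
\le\frac{4\Lambda}{n-1}\,|e|\,|\boldsymbol He|+\frac{12\Lambda^2}{(n-1)^2}\,|e|^2 .
\]
Insert $|\boldsymbol He|\le2\Lambda\|\xi_n\|$ and $|e|=\sqrt n\,\|e\|_n$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}: Estimation Effects}\label{app:est}

The following lemma contains all that we need to know about the estimated score.

\begin{lemma}\label{lem:score}
We have $\max_i|\hat g_i|=O_p(1)$, $\|\hat g-g\|_n=O_p(n^{-1/4})$ and $\En[(\hat g-g)v]=o_p(n^{-1/2})$.
\end{lemma}
\begin{proof}
In the direct case $\hat g$ is bounded and $|\hat g-g|\le M|t|$, where $M$ may be taken to be a function of
$X$. The last claim is (F2) for the components of $vg_\theta$, as $\E[v^2M^2]\le\sigma_{\max}^2\E M^2$.

In the sieve case the first two claims are immediate. For the third, treat each component separately. Since
$Q\hat g=\hat g$,
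\[
\En[(\hat g-g)v]=\En[(\hat g-g)\,Qv]-\En[v\,(I-Q)g].
\]
Given the covariates, $\|Qv\|_n^2$ has mean at most $\sigma_{\max}^2\operatorname{rank}(Q)/n=o(n^{-1/2})$. By
Cauchy--Schwarz the first term is $o_p(n^{-1/2})$. Given the covariates, the second term is centered, with
variance at most $\sigma_{\max}^2\|(I-Q)g\|_n^2/n$. This is $o_p(1/n)$ because
$\|(I-Q)g\|_n\le\|\hat g-g\|_n$.
\end{proof}

It follows that $\hat\Gamma=\En[\hat g\hat g^\top]\pto\Gamma$. With probability tending to one,
$\hat\theta$ lies in the ball of Assumption~\ref{ass:model} and
$\hat\Pi z=z-\hat g^\top\hat\Gamma^{-1}\En[\hat gz]$ for all $z\in\R^n$. We work on this event. Remainders
added to vectors of $\R^n$ are measured in $\|\cdot\|_n$.

\begin{proof}[Proof of Lemma~\ref{lem:resid}]
Taylor's theorem gives $|\hat\varepsilon-\varepsilon-(g+u)^\top t|\le M|t|^2$. The contraction $\hat\Pi$
annihilates $\hat g^\top t$, and $\|\hat g-g\|_n|t|+\|M\|_n|t|^2=o_p(n^{-1/2})$. Hence, in both regimes,
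\begin{equation}\label{eq:taylor}
e=\hat\Pi(\varepsilon+u^\top t)+o_p(n^{-1/2}).
\end{equation}

(i) Here $\varepsilon=v+\delta_nR$, and
\[
\En[\hat g(\varepsilon+u^\top t)]-\En[g\varepsilon]
=\En[(\hat g-g)v]+\En[(\hat g-g)(\delta_nR+u^\top t)]+\En[gu^\top]\,t .
\]
Each term on the right is $o_p(n^{-1/2})$. For the first this is Lemma~\ref{lem:score}. The second is
$O_p(n^{-1/4})\,o_p(n^{-1/4})$ by Cauchy--Schwarz. In the third, $gu^\top$ is centered and square integrable.
As $\En[g\varepsilon]=O_p(n^{-1/2})$, \eqref{eq:taylor} becomes
\[
e=\varepsilon-g^\top\Gamma^{-1}\En[g\varepsilon]+u^\top t+o_p(n^{-1/2}).
\]
In particular $\|e-v\|_n\pto0$. Now multiply by $b$ and average. We have $\En[bg^\top]\pto\E[bg^\top]$. Also
$\sqrt n\,\En[bu^\top]\,t\pto0$, because $bu^\top$ is centered and $\E\|b\|^2|u|^2<\infty$. Therefore
\[
\sqrt n\,\En[eb]=\sqrt n\,\En[\varepsilon\,\Pi b]+o_p(1)=\sqrt n\,\En[v\,\Pi b]+a\,\E[R\,\Pi b]+o_p(1),
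\]
and $\E[R\,\Pi b]=\E[hb]$. For $\hat\Pi\varepsilon$, delete $u^\top t$ throughout.

(ii) Write $f=h+g^\top\beta$ with $\beta\in\R^{d_\theta}$. By \eqref{eq:taylor},
\[
r=-(I-\hat\Pi)(v+h)+\hat\Pi\{(g-\hat g)^\top\beta+u^\top t\}+o_p(n^{-1/2}).
\]
The first term has norm $|\hat\Gamma^{-1/2}\En[\hat g(v+h)]|$. This is $O_p(1)(n^{-1/2}+\|\hat g-g\|_n)$, since
$g(v+h)$ is centered and square integrable. The second term has norm at most
$|\beta|\|\hat g-g\|_n+\|u\|_n|t|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boot}]
Since $\hat\Pi$ is symmetric, $\xi_n^*=\sqrt n\,\En[\zeta\hat\varepsilon\hat\psi]$ with
$\hat\psi_i=\psi(X_i)-\En[\psi\hat g^\top]\hat\Gamma^{-1}\hat g_i$. The function $\Pi\psi$ is bounded, and
Lemma~\ref{lem:score} gives $\max_i\|\hat\psi_i\|=O_p(1)$ and $\|\hat\psi-\Pi\psi\|_n\pto0$. By Taylor's theorem,
$\|\hat\varepsilon-\varepsilon\|_n\pto0$. In either regime, then,
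$\E^*\|\xi_n^*\|^2=\|\hat\varepsilon\hat\psi\|_n^2=O_p(1)$. Under $H_0$, for every $K>0$,
\begin{align*}
\bigl(\E^*\|\xi_n^*-\sqrt n\,\En[\zeta v\Pi\psi]\|^2\bigr)^{1/2}&=\|\hat\varepsilon\hat\psi-v\Pi\psi\|_n\\
&\le O_p(1)\bigl(\|\hat\varepsilon-v\|_n+\|v1_{\{|v|>K\}}\|_n\bigr)+K\|\hat\psi-\Pi\psi\|_n,
\end{align*}
where the $O_p(1)$ factor does not depend on $K$. Let $n\to\infty$ and then $K\to\infty$. The left side
tends to zero in probability, and Markov's inequality given the data finishes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sel}: The Process Limits}\label{app:limits}

\paragraph{Population operators.}
Define $\Psi:\F\to L^2$ by $\Psi x=\langle\psi(\cdot),x\rangle$, so that $\Psi^*b=\E[b\psi]$. In the rest of
the appendix,
\[
\Sigma=\Psi^*\Psi=\E[\psi\otimes\psi],\qquad \Omega=\E[v^2\,\psi\otimes\psi],
\]
and $B_\eta^{(q)}$, $N_\eta$ are evaluated at this $\Sigma$. The Hilbert--Schmidt norm of $\Psi$ is one, so
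$L_\gamma=\lambda\Psi T_\eta^2\Psi^*$ is trace class. It is also injective: $L_\gamma b=0$ implies
$\Psi^*b=0$, and then the Fourier transform of $b\,d\Prob_X$ vanishes. By Lemma~\ref{lem:maps}(ii),
\begin{equation}\label{eq:pop}
\Psi B^{(q)}_\eta\Psi^*\phi_j=w_j^{(q)}\phi_j,\qquad
\Psi B_\eta^{(2)}\Sigma B_\eta^{(2)}\Psi^*=P_\eta^2,\qquad
\Psi N_\eta\Psi^*=(I-P_\eta)^2-I .
\end{equation}
We use the version $h+\langle\psi(\cdot),N_\eta\Psi^*h\rangle$ of $(I-P_\eta)^2h$. For an orthonormal basis
$(x_k)$ of $\F$, put $\xi=\sum_kW(\Psi x_k)x_k$. This Gaussian element has $\E\|\xi\|^2\le\sigma_{\max}^2$, and
$\langle\xi,x\rangle=W(\Psi x)$ a.s.\ for each $x$. In particular, $W(h)+\langle\xi,N_\eta\Psi^*h\rangle$ is a
continuous version of $G$. The next lemma only translates our limits into spectral notation.

\begin{lemma}\label{lem:ident}
For each $\eta$, almost surely,
\[
\mathcal S^{(q)}(\xi+a\Psi^*h,\Sigma)=S_\infty^{(q)}(\,\cdot\,;ah),\qquad
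\mathcal U(\xi+a\Psi^*h,\Sigma,\Omega)=\mathbb H_h^a-2aW(h)-a^2\E h^2 .
\]
\end{lemma}
\begin{proof}
Let $B$ be a bounded positive operator with $\Psi B\Psi^*\phi_j=b_j\phi_j$ and $b_j>0$. The vectors
$b_j^{-1/2}B^{1/2}\Psi^*\phi_j$ are orthonormal. The operator $\Psi B^{1/2}$ maps them to $b_j^{1/2}\phi_j$ and
vanishes on their orthogonal complement. Complete them to a basis of $\F$. Computing a squared norm and a
trace in this basis gives
\[
\|B^{1/2}(\xi+a\Psi^*h)\|^2=\sum_jb_j(Z_j+ah_j)^2,\qquad \tr(B^{1/2}\Omega B^{1/2})=\sum_jb_j\tau_j .
\]
By \eqref{eq:pop} this applies with $b_j=w_j^{(q)}$, which is the first claim, and with $b_j=w_j^2$. Hence
\[
\mathcal U(\xi+a\Psi^*h,\Sigma,\Omega)=\sum_j(w_j^2-2w_j)(Z_j+ah_j)^2+2\sum_jw_j\tau_j .
\]
Expand the square and use $w_j^2-2w_j=(1-w_j)^2-1$. The result is
$\mathbb H+2a(G-W(h))+a^2(A_h-\E h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat} and of Theorem~\ref{th:cv}(a), (c)]
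Since $\langle\Pi\psi,x\rangle=\Pi\Psi x$, the element $v\,\Pi\psi$ has the covariance of $\xi$. Moreover,
\[
\bigl\|\Omega_n-\En[v^2\psi\otimes\psi]\bigr\|_1\le\En|e^2-v^2|\le\|e-v\|_n\|e+v\|_n .
\]
So Lemma~\ref{lem:resid}(i) with $b=\psi$, together with (F1), gives
\begin{equation}\label{eq:triple}
(\xi_n,\Sigma_n,\Omega_n)\wto(\xi+a\Psi^*h,\ \Sigma,\ \Omega).
\end{equation}
The right side of \eqref{eq:rep} is therefore $O_p(n^{-1/2})$. Apply the continuous maps $\mathcal S^{(q)}$ and
$\mathcal U$ to \eqref{eq:triple}, and use Lemmas~\ref{lem:rep} and~\ref{lem:ident}. This proves
Theorem~\ref{th:stat}, the first claim of (c), and, with $R=0$, part (a). The same argument applies to
$\hat\Pi\varepsilon$.

If $\E h^4<\infty$, take $b=(\psi,h)$ instead. Then $\sqrt n\,\En[eh]\wto W(h)+a\E h^2$ jointly with
\eqref{eq:triple}, and so
\[
n\bigl(\|e\|_n^2-\|e-\delta_nh\|_n^2\bigr)=2n\delta_n\En[eh]-n\delta_n^2\En h^2\wto2aW(h)+a^2\E h^2 .
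\]
Adding this to the first claim of (c) gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cv}(b)]
All remainders here are uniform in $\eta$. Put $\bar\xi=\xi_n/\sqrt n$, so that
$\|\bar\xi\|\le\|e\|_n=O_p(1)$. We have $\E\|\Sigma_n-\Sigma\|_{\mathrm{HS}}^2\le1/n$ and
$\|\Omega_n\|_1=\|e\|_n^2$. Dividing \eqref{eq:rep} by $n$ and using Lemma~\ref{lem:maps}(i),
\[
\CV_n-\|e\|_n^2=\mathcal U(\sqrt\kappa\,\bar\xi,\kappa\Sigma_n,\kappa\Omega_n/n)+O_p(n^{-1})
=\langle\bar\xi,N_\eta\bar\xi\rangle+O_p(n^{-1/2}).
\]
Substitute $e=v+h+r$ and
\begin{equation}\label{eq:xibar}
\bar\xi=\Psi^*h+\En[r\psi]+O_p(n^{-1/2}).
\end{equation}
The terms quadratic in $r$ are $O_p(n^{-1/2})$ by Lemma~\ref{lem:resid}(ii). By \eqref{eq:pop}, the terms linear
in $r$ add up to $D_n$, and $\langle\Psi^*h,N_\eta\Psi^*h\rangle=A_h-\E h^2$. Thus
\[
\CV_n=\bigl(\|v+h\|_n^2-\E h^2\bigr)+A_h+D_n+O_p(n^{-1/2}).
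\]
The bracket tends to $\E v^2$, at rate $n^{-1/2}$ when $\E[v^4+h^4]<\infty$. Finally,
$|D_n|\le2\|r\|_n(\|v+h\|_n+\|N_\eta\Psi^*h\|)=O_p(1)\|r\|_n$, which tends to zero in probability.
\end{proof}

\begin{proof}[Proof of \eqref{eq:counter}]
Here $t=n^{-1/3}$, $\hat g=-(1+tX)$, and $\hat\varepsilon=(1-t)(1+tX)+(1-t+t^2/2)X+v$. The projection
annihilates the first term. As $t^2=o(n^{-1/2})$, we have $\hat\Pi X=X-t/3+O_p(n^{-1/2})$ and
$\hat\Pi v=v+O_p(n^{-1/2})$. Hence $r=-t(X+1/3)+O_p(n^{-1/2})$, and
\[
D_n(\eta)/t\pto-2\,\E\bigl[(h+1/3)\,(I-P_\eta)^2h\bigr].
\]
The operator $P_\eta$ commutes with the reflection $x\mapsto-x$. So $(I-P_\eta)^2h$ is odd, and the limit is
$-2A_h(\eta)$. Now apply Theorem~\ref{th:cv}(b).
\end{proof}

\subsection{Proofs for Section~\ref{sec:sel}: The Selector and the Test}\label{app:selector}

\begin{proof}[Proof of Theorems~\ref{th:null} and~\ref{th:local}]
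We use the standard argmin argument \citep[Theorem 3.2.2]{vaart1996}. Suppose that $\hat\eta_m$ minimizes
$F_m$ and that $F_m\wto F$ in $C(\Upsilon)$. For a closed set $K\subset\Upsilon$, the functions whose minimum
over $\Upsilon$ is attained in $K$ form a closed subset of $C(\Upsilon)$. By the portmanteau theorem,
\begin{equation}\label{eq:argmin}
\limsup_m\Prob(\hat\eta_m\in K)\le\Prob\bigl(K\cap\arg\min F\ne\emptyset\bigr).
\end{equation}
If $F$ has almost surely a unique minimizer, this says that $\hat\eta_m$ converges weakly to it. Take
$F_m=m(\CV_m-\|e\|_m^2)$. By Theorem~\ref{th:cv}, its limit differs from $\mathbb H_h^a$ by a term free of
$\eta$, which gives the law of the selector. Joint convergence follows from Theorem~\ref{th:stat} and the
independence of the samples; on the testing sample $\sqrt{n/(m+n)}\to\sqrt{1-c}$. The limit of
$S_n^{(q)}(\hat\eta_m)$ follows because $(\eta,F)\mapsto F(\eta)$ is continuous.
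\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
Drop the superscript $q$, and let $p_n(\eta)=\Prob(S_n(\eta)>c_{n,\alpha}(\eta))$. Since $\Upsilon$ is compact,
it suffices to show that $p_n(\eta_n)\to\alpha$ along any subsequence on which $\eta_n$ converges to some $\eta$.

Let $F$ be the distribution function of $S_\infty(\eta;0)$, and let $z$ be its $(1-\alpha)$-quantile. This
variable is the squared norm of a centered Gaussian element. Its mean $\sum_jw_j^{(q)}\E[\sigma^2(\Pi\phi_j)^2]$
is positive, because $\dim L^2>d_\theta$. Diagonalizing the covariance, we can write it as
$\varsigma\chi_1^2+Y$ with $\varsigma>0$ and $Y\ge0$ independent of $\chi^2_1$. So $F$ is continuous, and
strictly increasing wherever it is positive. Hence $F(z-\epsilon)<F(z)=1-\alpha<F(z+\epsilon)$ for all
$\epsilon>0$.

Draw a second, independent set of multipliers $\zeta'$, giving $\xi_n^{**}$ and $S_n^{**}$. The elements
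$v\Pi\psi$, $\zeta v\Pi\psi$ and $\zeta'v\Pi\psi$ have the same covariance and zero cross-covariances. By
Lemmas~\ref{lem:resid} and~\ref{lem:boot} and (F1), $(\xi_n,\xi_n^*,\xi_n^{**})$ converges weakly to three
independent copies of $\xi$. By Lemmas~\ref{lem:maps} and~\ref{lem:rep},
$(S_n(\eta_n),S_n^*(\eta_n),S_n^{**}(\eta_n))$ converges weakly to three independent variables with law $F$.
Let $F_n^*$ be the distribution function of $S_n^*(\eta_n)$ given the data. For every $x$,
\[
\E F_n^*(x)\to F(x),\qquad
\E F_n^*(x)^2=\Prob\bigl(S_n^*(\eta_n)\le x,\ S_n^{**}(\eta_n)\le x\bigr)\to F(x)^2 .
\]
So $F_n^*(x)\pto F(x)$. Taking $x=z\pm\epsilon$ gives $c_{n,\alpha}(\eta_n)\pto z$, and Slutsky's theorem gives
$p_n(\eta_n)\to1-F(z)=\alpha$. For an independent selector $\hat\eta$, the rejection probability is
$\E\,p_n(\hat\eta)$, which therefore tends to $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
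We have $\partial_\lambda A_h=\sum_j2\lambda\mu_jh_j^2/(\mu_j+\lambda)^3>0$. Termwise differentiation is valid
because the $j$th term is at most $2h_j^2/\lambda_L$. So every minimizer of $A_h$ has $\lambda=\lambda_L$. By
Theorem~\ref{th:cv}(b), \eqref{eq:argmin} applies with $F_m=\CV_m$ and $F=\E v^2+A_h$. Take for $K$ the points
at distance at least $\epsilon$ from $\arg\min A_h$. The right side of \eqref{eq:argmin} is then zero, which
proves the claims about the selector.

On the testing sample, \eqref{eq:xibar} and \eqref{eq:pop} give
$S_n^{(q)}/n=\mathcal S^{(q)}(\bar\xi,\Sigma_n)\pto\sum_jw_j^{(q)}h_j^2$ uniformly on $\Upsilon$. The limit is
continuous and positive, so $\inf_\Upsilon S_n^{(q)}\pto\infty$. On the other hand,
$\sup_\Upsilon S_n^{(q)*}\le\Lambda\max(1,\lambda_L^{-1})\|\xi_n^*\|^2$. Markov's inequality given the data and
Lemma~\ref{lem:boot} yield $\sup_\Upsilon c^{(q)}_{n,\alpha}=O_p(1)$, so the test rejects with probability
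tending to one.
\end{proof}

\end{document}
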